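\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Per}{\mathfrak{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimal Periodic Tracking in Continuum Swarms: A Sharp Smoothness Law for Slowly Varying Demands on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuum swarm that tracks a periodic demand density, paying a Wasserstein assignment cost and a motion cost weighted by $\alpha^2$. In one dimension the optimal steady state is known to be a low-pass filtered copy of the demand. We treat smooth positive demands on a flat torus of any dimension, with $\alpha$ small compared to the period. The optimal steady state is then unique, solves the optimality equations classically, is computed by a contraction, and attracts optimal trajectories exponentially. Our main result determines its smoothness. Let $\Lambda$ be the exponential rate at which the least-energy flow of the demand stretches distances. When $\Lambda>0$, the optimal density has at least $(1-o(1))/(\alpha\Lambda)$ derivatives as $\alpha\to0$. In two dimensions, for a Baire-generic demand, it has $(1+o(1))/(\alpha\Lambda)$ derivatives and no more. The rate $\Lambda$ always vanishes in one dimension, but is positive on a nonempty open set of two-dimensional demands. In that set, a generic infinitely differentiable demand has an optimal response with only finitely many derivatives, for every sufficiently small $\alpha$.
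\end{abstract}

\section{Introduction}

A large swarm of mobile agents is conveniently described by its density, and many of the tasks given to such swarms repeat. Traffic follows a daily cycle, and surveillance and data collection follow a schedule. For such tasks the central object is the optimal periodic steady state. It sets the best achievable long-run cost, and it is the motion that a controller or a numerical method should reproduce.

Emerick, Patterson and Bamieh \cite{EPB} introduced a model in which a \emph{resource} density tracks a \emph{demand} density. The cost is the squared Wasserstein distance between the two, plus $\alpha^2$ times the kinetic energy of the resource. They solved this problem on an interval. For a periodic demand and a resource without atoms, the optimal quantile function is that of the demand passed through the filter $1/(1+\alpha^2\omega^2)$. Thus every agent moves periodically, and a smooth positive demand produces a smooth resource. Among the questions they leave open are the higher-dimensional case and the structure of its optimality equations.

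We determine what becomes of this picture in higher dimensions when the demand $D$ is smooth, positive and slowly varying. Each agent still filters the position of its assigned demand. However, one cycle of the demand now rearranges the agents, and repeated cycles can stretch the swarm at an exponential rate $\Lambda(D)$. Stretching competes with the fading memory of the filter. If $s(D,\alpha)$ is the number of derivatives of the optimal density, we prove that
\begin{equation}\label{law}
\lim_{\alpha\to0}\ \alpha\, s(D,\alpha)=\frac{1}{\Lambda(D)}
\end{equation}
for a generic demand on the two-dimensional torus. The lower bound holds for every such demand, generic or not, in every dimension. When $\Lambda(D)>0$, the law \eqref{law} rules out any formula for the steady state that preserves smoothness, as the quantile formula does.

In higher dimensions the model has been solved for static demands \cite{EB}, and moving demands have been treated by predictive and feedforward schemes \cite{EJB,LM}. Its optimality equations form a first-order mean field game, and are related to Monge--Amp\`ere gravitation \cite{Brenier}. For similar systems there are results on weak solutions \cite{Loeper}, long-time behavior \cite{Card}, and classical solutions under local coupling \cite{Munoz}. We know of no earlier result on the higher regularity of periodic solutions with Wasserstein coupling. The rearrangement of particles by a loop of densities is the holonomy of optimal transport \cite{AG}. The closest precedent for \eqref{law} is the principle that a stable filter driven by a chaotic system has an output whose smoothness is a ratio of two rates \cite{HPS,HOY}. There the driving flow is given and the filter acts orbit by orbit. Here the flow is an unknown, and the assignment couples all orbits at top order. Our obstruction to smoothness is modeled on the eigendistributions of transfer operators \cite{GL}, and is built by a series of the kind used at conical points \cite{Kond}.

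We work on a flat torus, in place of the convex domain of \cite{EPB}, so that the loss of smoothness cannot be attributed to a boundary. Our existence and smoothness theorems concern small $\alpha$ at a fixed period, which is equivalent to a long period at fixed $\alpha$.

Section~\ref{form} states the problem and shows that a regular solution of the optimality equations is optimal and attracting. Section~\ref{soln} constructs such a solution in any dimension and proves the lower bound in \eqref{law} (Theorem~\ref{lower}). Section~\ref{plane} proves the upper bound in two dimensions (Theorem~\ref{main}) and gives an explicit demand with $\Lambda>0$. Section~\ref{concl} lists open questions. Technical proofs are in the appendix.

\subsection*{Notation and Preliminaries}

The domain is $\Omega=(\R/2\pi\mathbb Z)^n$. ``Periodic'' means of period $1$ in $t$ unless another period is named. We write $f_t=f(\cdot,t)$ and $\|f\|_m=\sup_t\|f_t\|_{H^m}$. Fields are continuous in $t$ with values in $L^2$, so a field with $\|f\|_m<\infty$ is continuous with values in $H^{m-1}$. We freely use elliptic regularity and the Sobolev embedding, interpolation, product and composition inequalities \cite{Taylor}. The set of positive, periodic, $C^\infty$ functions $D(x,t)$ with $\int D_t=1$ is denoted $\Per$ and carries the $C^\infty$ topology. A property is \emph{generic} if it holds outside a meager subset of $\Per$.

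\section{Problem Formulation}\label{form}

A \emph{trajectory} $(R,V)$ is a weakly continuous curve of probability measures $R_t$ solving $\partial_tR+\nabla\cdot(RV)=0$ in the weak sense. In particular, mass is allowed to split. Following \cite{EPB}, its cost over a time interval $I$ is
\[
J_I(R,V)=\int_I\Big(\W^2(R_t,D_t)+\alpha^2\!\int_\Omega|V_t|^2\,dR_t\Big)dt .
\]

\begin{problem}\label{prob}
Given $D\in\Per$ and $\alpha>0$, minimize $J_{[0,1]}$ over periodic trajectories.
\end{problem}

Put $r=\log R$ and $\ell=\log D$. Write the control as $V=\nabla\lambda$ and the assignment map as $M_t(x)=x-\nabla\varphi_t(x)$. The optimality conditions of \cite{EPB} then read
\begin{gather}
\partial_tr+\nabla\lambda\cdot\nabla r+\Delta\lambda=0,\label{e1}\\
\partial_t\lambda+\tfrac12|\nabla\lambda|^2=\alpha^{-2}\varphi,\label{e2}\\
r=\ell(x-\nabla\varphi,t)+\log\det(I-\nabla^2\varphi).\label{e3}
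\end{gather}
The last equation says that $M_t$ pushes $R_t$ forward to $D_t$.

\begin{defn}
A \emph{regular steady state} is a periodic solution of \eqref{e1}--\eqref{e3} with $r,\lambda\in C^1$ and with continuous Hessians satisfying $\|\nabla^2\varphi\|\le\frac12$ and $\alpha\|\nabla^2\lambda\|\le1$ in operator norm.
\end{defn}

\begin{prop}\label{verify}
A regular steady state $(R,V)$ is the unique solution of Problem~\ref{prob}, and no trajectory has a smaller long-run average cost. If $(R',V')$ minimizes $J_{[0,T]}$ from any initial measure, then
\[
\W(R'_t,R_t)\le C\,e^{-\min(t,\,T-t)/(20\alpha)},
\]
where $C$ depends only on $n$.
\end{prop}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

We now define the two quantities in \eqref{law}. The least-energy velocity that carries the demand is $V^0=\nabla\lambda^0$, where $\lambda^0$ is the zero-mean solution of
\[
\partial_tD+\nabla\cdot(D\nabla\lambda^0)=0 .
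\]
Let $\Phi$ be the flow map of $V^0$ over one period.

\begin{defn}
The \emph{stretching rate} of the demand is
\[
\Lambda(D)=\lim_{j\to\infty}\frac1j\log\max_{x,\pm}\|d\Phi^{\pm j}(x)\| .
\]
The \emph{smoothness} $s(D,\alpha)$ of the regular steady state is the supremum of the integers $m$ with $R\in C^m(\Omega\times\R)$.
\end{defn}

The limit exists by subadditivity and does not involve $\alpha$. We use the convention $1/0=\infty$.

\subsection*{Comparison with the One-Dimensional Case}

Let $X(t)$ be the path of an agent in a regular steady state, lifted to $\R^n$, and let $Y(t)=M_t(X(t))$ be its assigned demand. The gradient of \eqref{e2} gives $X-\alpha^2\ddot X=Y$. Since both paths grow at most linearly,
\begin{equation}\label{filter}
X(t)=\frac1{2\alpha}\int_\R e^{-|\tau|/\alpha}\,Y(t+\tau)\,d\tau .
\end{equation}
This is the filter of \cite{EPB}, now valid in any dimension.

The difference lies in the signals $Y$. Conservation of mass gives $\det d\Phi^j=D_0/(D_0\circ\Phi^j)$, which is bounded above and below. In one dimension this forces $\Lambda=0$. In two dimensions it allows stretching in one direction and compression in another. If neighboring signals separate like $e^{\Lambda|\tau|}$, then differentiating \eqref{filter} $m$ times with respect to the agent should converge only when $m\Lambda<1/\alpha$. This suggests \eqref{law} but does not prove it, since $Y$ is itself chosen by the optimization.

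\section{Solution for Slowly Varying Demands}\label{soln}

We first turn the optimality equations into a pair of filters along the unknown flow. We then estimate these filters in norms adapted to the stretching, and solve the nonlinear problem by iteration.

\subsection{Transformation into Filter Equations}

Let $\T=\partial_t+V\cdot\nabla$ and $\Delta_D=\Delta+\nabla\ell\cdot\nabla$. We write $\Delta_D^{-1}h$ for the zero-mean solution $v$ of $\Delta_Dv=h-\int hD$. Define
\begin{align*}
a&=r-\ell,\qquad b=\Delta_D(\lambda-\lambda^0)=\Delta\lambda+\T\ell,\\
F_1&=\ell(x-\nabla\varphi,t)-\ell+\log\det(I-\nabla^2\varphi)+\Delta_D\varphi,\\
F_2&=\partial_t^2\ell+2V\cdot\nabla\partial_t\ell+V^{T}\nabla^2\ell\,V-|\nabla^2\lambda|^2,
\end{align*}
and $F=F_1+\alpha^2F_2$. Note that $F_1$ vanishes to second order in $(\nabla\varphi,\nabla^2\varphi)$. For any $\lambda$, differentiation gives
\begin{equation}\label{ident}
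\T b=\Delta_D\big(\partial_t\lambda+\tfrac12|\nabla\lambda|^2\big)+F_2 .
\end{equation}
Hence \eqref{e1}--\eqref{e3} imply
\begin{equation}\label{ab}
\T a=-b,\qquad a+\alpha^2\T b=F,\qquad a=F_1-\Delta_D\varphi .
\end{equation}
With $f_\pm=a\pm\alpha b$, the first two equations are equivalent to $(1\pm\alpha\T)f_\pm=F$. Their bounded solutions are a causal and an anticausal filter,
\begin{equation}\label{fpm}
f_\pm(x,t)=\frac1\alpha\int_0^\infty e^{-\tau/\alpha}F\big(X(t\mp\tau),t\mp\tau\big)\,d\tau,
\end{equation}
where $X$ is the path of $V$ with $X(t)=x$.

This leads to an iteration. Given a periodic pair $u=(\chi,\varphi)$, set $\lambda=\lambda^0+\chi/\alpha$, form $F_1$ and $F$, compute $f_\pm$ from \eqref{fpm}, and put
\[
\Sm u=\Big(\Delta_D^{-1}\frac{f_+-f_-}2,\ \ \Delta_D^{-1}\Big(F_1-\frac{f_++f_-}2\Big)\Big).
\]
One step consists of two transport sweeps and two linear elliptic solves. No optimal transport problem has to be solved.

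\subsection{Estimates Adapted to the Stretching}

Fix $D_*\in\Per$, a rate $\Lambda'>\Lambda(D_*)$, a margin $\theta\in(0,1)$, and an integer $m_0>n/2+4$.

\begin{lem}\label{metric}
There are $\delta>0$ and a smooth periodic family of inner products $g(x,t)$ on $\R^n$ with the following property. If $V$ is a gradient field that stays within $\delta$ of $V^0(D_*)$ in $C^1(\Omega)$, then nonzero solutions of $\dot x=V$, $\dot k=-(\nabla V)k$ satisfy $|\frac d{dt}\log|k|_g|\le\Lambda'$.
\end{lem}

Let $C_0$ bound $|\nabla\cdot V|$ for all such $V$. We call an integer $m\ge m_0$ \emph{admissible} if
\[
\alpha(m\Lambda'+C_0)\le1-\theta .
\]
Using the norm that $g$ induces on tensors, set
\[
[f]_m^2=\sup_t\int_\Omega|\nabla^mf|_g^2\,dx .
\]
For a Hessian the integrand is summed over entries, and for a pair the two seminorms are added.

\begin{lem}\label{linear}
Let $m$ be admissible and $V$ as in Lemma~\ref{metric}. If $V$ and $F$ are periodic with $\|V\|_m,\|F\|_m<\infty$, then the filters \eqref{fpm} satisfy $\|f_\pm\|_m<\infty$, $\theta\|f_\pm\|_0\le\|F\|_0$, and
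\begin{equation}\label{tr}
\theta[f_\pm]_m\le[F]_m+\alpha C_m\|V\|_m\|f_\pm\|_{m-1}.
\end{equation}
Moreover, for every $h$,
\begin{equation}\label{el}
[\nabla^2\Delta_D^{-1}h]_m\le[h]_m+C_m\|h\|_{m-1}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemmas~\ref{metric} and~\ref{linear}]
See Appendix~\ref{appB}.
\end{proof}

The top-order constants in \eqref{tr} and \eqref{el} do not depend on $m$. This matters because we will take $m$ of order $1/\alpha$. By interpolation, \eqref{tr} also gives
\begin{equation}\label{crude}
\|f_\pm\|_m\le C(m,\|V\|_m)\,\|F\|_m\qquad(\alpha\le1).
\end{equation}

\subsection{Solution of the Nonlinear Problem}

\begin{prop}\label{fixed}
There are an open neighborhood $\U$ of $D_*$ and constants $\alpha_0,K_0$ such that the following hold for $D\in\U$ and $\alpha<\alpha_0$.
\begin{enumerate}
\item[(a)] The map $\Sm$ preserves the ball $\|u\|_{m_0+2}\le K_0\alpha^2$ and contracts it in $\|\cdot\|_2$ by a factor $O(\alpha)$. Its fixed point $u$ gives a regular steady state, and depends continuously on $(D,\alpha)$ in $\|\cdot\|_2$.
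\item[(b)] $\|u\|_{m+2}<\infty$ for every admissible $m$.
\item[(c)] Let $m>m_0$ be admissible. If $(D',\alpha')$ is close enough to $(D,\alpha)$ and $\|u\|_{m+3},\|u'\|_{m+3}\le K$, then
\[
\|u'-u\|_{m+2}\le C\big(\|D'-D\|_{C^{m+2}}+|\alpha'-\alpha|\big),
\]
where $C$ depends on $D,\alpha,m,K$ but not on $(D',\alpha')$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\U$ so that $V^0(D)$ is within $\delta/2$ of $V^0(D_*)$ and $\ell$ is bounded in $C^{m_0+4}$.

(a) Let $u$ lie in the ball, with $K_0\alpha$ small. Then Lemma~\ref{metric} applies to $V$, and $\|F_1\|_{m_0}\le CK_0^2\alpha^4\le C\alpha^2$ and $\|F_2\|_{m_0}\le C$. By \eqref{crude}, $\|\Sm u\|_{m_0+2}\le C\alpha^2$ with $C$ independent of $K_0$. We take $K_0=C$.

For two sets of data, the second marked with primes,
\begin{multline}\label{diff}
(1\pm\alpha\T)(f'_\pm-f_\pm)=F'-F\\
\mp\alpha(V'-V)\cdot\nabla f'_\pm\mp(\alpha'-\alpha)\T'f'_\pm .
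\end{multline}
On the ball, the partial derivatives of $F_1$ and $F$ with respect to $\nabla u$ and $\nabla^2u$ are $O(\alpha)$, and $\nabla f'_\pm=O(\alpha^2)$. When $(D',\alpha')=(D,\alpha)$, the $L^2$ bound of Lemma~\ref{linear} therefore gives $\|\Sm u'-\Sm u\|_2\le C\alpha\|u'-u\|_2$. The ball is complete in this norm, so there is a fixed point. For fixed points at nearby parameters, the same computation and $\T'f'_\pm=\pm(F'-f'_\pm)/\alpha'$ give
\begin{equation}\label{low}
\|u'-u\|_2\le C_\alpha\big(\|D'-D\|_{C^2}+|\alpha'-\alpha|\big).
\end{equation}

At the fixed point, define $r$ by \eqref{e3}. Then $\int R_t=1$, because $M_t$ is a diffeomorphism. The functions $a$ and $\alpha b$ differ from $(f_+\pm f_-)/2$ by $C^1$ functions of $t$ alone. So the first two equations of \eqref{ab} hold up to such functions. Thus the left side of \eqref{e1} depends only on $t$, and integrating it against $R_t$ shows that it vanishes. By \eqref{ident}, $\Delta_D(\partial_t\lambda+\frac12|\nabla\lambda|^2-\alpha^{-2}\varphi)$ also depends only on $t$, and integrating it against $D_t$ shows that it vanishes. Adding to $\varphi$ the spatial mean of $\frac12\alpha^2|\nabla\lambda|^2$ now gives \eqref{e2}. The Hessian bounds hold for small $\alpha$.

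(b) Let $m>m_0$ be admissible, and let $u$ lie in the ball with $\|u\|_{m+2}<\infty$. In $\nabla^mF_1$ and $\nabla^mF$, the derivatives of $u$ of order $m+2$ are multiplied by the scalar $O(\alpha)$ coefficients just mentioned. The other terms are controlled by $\|u\|_{m+1}$, since $m-2>n/2$. Hence
\[
[F_1]_m,\ [F]_m\le C_1\alpha[\nabla^2u]_m+C(m,\alpha,\|u\|_{m+1}),
\]
with $C_1$ independent of $m$. By \eqref{tr}, \eqref{el}, and \eqref{crude} at order $m-1$,
\[
[\nabla^2\Sm u]_m\le\frac{3C_1\alpha}\theta[\nabla^2u]_m+C(m,\alpha,\|u\|_{m+1}).
\]
Choose $\alpha_0\le\theta/(6C_1)$. By induction on $m$, the iterates $\Sm^j0$ are bounded in $\|\cdot\|_{m+2}$, and so is their limit.

(c) Let $d$ be the quantity in parentheses. At a fixed point $\nabla f_\pm=\nabla(F_1-\Delta_D\varphi\pm\Delta_D\chi)$, so $\|f'_\pm\|_{m+1}$ is bounded in terms of $K$. The last two terms of \eqref{diff} thus have $\|\cdot\|_m$ norm at most $C(\|u'-u\|_{m+1}+d)$. Applying the estimates of (b) to the differences gives
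\[
[\nabla^2(u'-u)]_m\le\tfrac12[\nabla^2(u'-u)]_m+C\|u'-u\|_{m+1}+Cd .
\]
Interpolation with \eqref{low} finishes the proof.
\end{proof}

\begin{thm}\label{lower}
Let $n\ge1$ and $D\in\Per$. For all sufficiently small $\alpha$, Problem~\ref{prob} has a unique solution, and it is a regular steady state. It satisfies $R=D+O(\alpha^2)$ and $V=V^0+O(\alpha)$ in $C^2(\Omega)$, uniformly in time, and
\[
\liminf_{\alpha\to0}\ \alpha\,s(D,\alpha)\ge1/\Lambda(D).
\]
\end{thm}

\begin{proof}
Apply Propositions~\ref{verify} and~\ref{fixed} with $D_*=D$. Only regularity in time remains to be shown. Let $m$ be admissible and $m_0\le j<m$. The linearization of \eqref{e3} in $\varphi$ is elliptic with no zeroth-order term. By the maximum principle and the Fredholm alternative, it is an isomorphism $H^{j+2}/\R\to H^j/\R$. So $\nabla\varphi_t\in H^{j+1}$ is locally a smooth function of $t$ and $r_t\in H^j$.

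Equations \eqref{e1} and \eqref{e2} now express $\partial_t(r,V)\in H^{j-1}\times H^j$ as a smooth function of $t$ and $(r,V)\in H^j\times H^{j+1}$. Each time derivative therefore costs one space derivative, and $s\ge m-m_0-1$. It follows that $\liminf\alpha s\ge(1-\theta)/\Lambda'$. Let $\theta\to0$ and $\Lambda'\to\Lambda(D)$.
\end{proof}

\section{Loss of Smoothness in Two Dimensions}\label{plane}

We now take $n=2$ and show that Theorem~\ref{lower} is sharp. We locate one periodic agent near which stretching is almost maximal. We then show that excess smoothness near this agent imposes constraints that a generic demand violates.

\subsection{An Obstruction at a Hyperbolic Agent}

Fix $D_*$ with $\Lambda_*=\Lambda(D_*)>0$, and fix $\eta\in(0,0.01)$. Apply Proposition~\ref{fixed} with $\Lambda'=(1+\eta)\Lambda_*$ and $\theta=0.05$.

\begin{lem}\label{orbit}
After shrinking $\U$ and $\alpha_0$, the optimal flow has a periodic orbit $p(t)$, of fixed least integer period $q$, with Floquet exponents $\pm\Lambda_p$ and $(1-\eta)\Lambda_*<\Lambda_p\le\Lambda'$. Also $0<\Lambda(D)\le\Lambda'$ on $\U$.
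\end{lem}

\begin{proof}
We use two known facts. First, the growth rate of $\max_x\|d\Phi^j(x)\|$ is the supremum of the top Lyapunov exponents of the ergodic measures of $\Phi$ \cite{Schreiber}. Second, for a $C^2$ diffeomorphism of a compact manifold, the exponents of an ergodic measure with no zero exponent are limits of the exponents of hyperbolic periodic orbits \cite{WS}.

Since $\det d\Phi^j$ is bounded above and below, this growth rate is $\Lambda_*$, and the two exponents of any ergodic measure sum to zero. So $\Phi$ has a hyperbolic periodic orbit with exponent above $(1-\eta)\Lambda_*$. This orbit persists under $C^1$-small changes of the velocity. The upper bounds follow from Lemma~\ref{metric}.
\end{proof}

Set $m=\lfloor0.9/(\alpha\Lambda_p)\rfloor$, which is admissible for small $\alpha$. With $P=I-\nabla^2\varphi$, the linearization of \eqref{e1}--\eqref{e3} acts on a variation $v=(v_1,v_2,v_3)$ of $(r,\lambda,\varphi)$ by
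\[
Lv=\begin{pmatrix}\T v_1+\Delta v_2+\nabla r\cdot\nabla v_2\\ \T v_2-\alpha^{-2}v_3\\ v_1+P^{-1}\!:\!\nabla^2v_3+(\nabla\ell\circ M)\cdot\nabla v_3\end{pmatrix}.
\]
A variation $h$ of the demand produces the forcing
\[
Gh=\big(0,\,0,\,(h/D)\circ M\big).
\]
The next result gives a functional that is very sensitive to $Gh$ but almost annihilates the range of $L$.

\begin{prop}\label{obstruct}
For $\alpha_0$ small enough, each $(D,\alpha)\in\U\times(0,\alpha_0)$ determines a nonreal number $z$ with
\[
\re z=\frac1{\alpha\Lambda_p}+O(1),
\]
uniformly in $(D,\alpha)$, that has the following property. Let $Z=\lceil\re z\rceil$ and suppose $\|u\|_{Z+10}<\infty$. Then there is a complex-valued linear functional $w$ on periodic triples, bounded in $\|\cdot\|_{Z+4}$, such that:
\begin{enumerate}
\item[(a)] $|w(Lv)|\le C\|v\|_m$ whenever $\|v\|_{Z+6}$ and $\|Lv\|_{Z+4}$ are finite.
\item[(b)] There are $\gamma\ne0$ and smooth real periodic functions $h_\kappa$ of zero spatial mean such that, as $\kappa\to\infty$,
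\[
\|h_\kappa\|_{C^{m+2}}=O(\kappa^{m+2}),\quad w(Gh_\kappa)=(\gamma+o(1))\kappa^{z-1}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
See Appendices~\ref{appC} and~\ref{appD}.
\end{proof}

\subsection{The Smoothness Law}

Because $z$ is not real, $w$ imposes two real constraints on the demand. The single parameter $\alpha$ cannot compensate for both. This lets us treat all small $\alpha$ at once.

\begin{thm}\label{main}
Let $n=2$. For generic $D\in\Per$,
\[
\lim_{\alpha\to0}\ \alpha\,s(D,\alpha)=1/\Lambda(D).
\]
In particular, for generic $D$ in the open set $\{\Lambda>0\}$, the optimal density fails to be $C^\infty$ for every sufficiently small $\alpha$.
\end{thm}

\begin{proof}
By Theorem~\ref{lower}, we need only the upper bound on $\{\Lambda>0\}$, which is open by Lemma~\ref{orbit}. Keep $D_*,\eta,\U,\alpha_0$ as above. For integers $N,K$, let $\B$ be the set of $(D,\alpha)\in\U\times(0,\alpha_0)$ with
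\[
\alpha N\Lambda_*\ge1+2\eta,\qquad\|u\|_N\le K .
\]
This set is relatively closed by Proposition~\ref{fixed}(a). Since $1+2\eta>1/(1-\eta)$, we can fix $\alpha_0$, independently of $N$ and $K$, so that $N\ge Z+10$ and $m+3<\re z$ on $\B$. We show that the projection of $\B$ to $\U$ is meager.

\emph{Step 1: Directions tangent to $\B$.} Fix $(D,\alpha)\in\B$. Suppose that $(D+\varepsilon_jh_j,\alpha_j)\in\B$, where $\varepsilon_j\downarrow0$, $h_j\to h$ in $C^\infty$, and $\alpha_j-\alpha=o(\varepsilon_j)$. Let $v^j$ be the resulting change in $(r,\lambda,\varphi)$. Proposition~\ref{fixed}(c) and \eqref{e3} give
\[
\|v^j\|_m\le C\varepsilon_j\big(\|h\|_{C^{m+2}}+o(1)\big).
\]
Since $\|v^j\|_{Z+8}$ is bounded, interpolation gives $\|v^j\|_{Z+6}\to0$.

Subtract the equations \eqref{e1}--\eqref{e3} for the two solutions. By the product inequality, the terms quadratic in $v^j$ have $\|\cdot\|_{Z+4}$ norm at most $C\|v^j\|_m\|v^j\|_{Z+6}=o(\varepsilon_j)$. The other remainders are $O(\varepsilon_j\|v^j\|_{Z+6}+\varepsilon_j^2+|\alpha_j-\alpha|)$. Thus
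\[
\|Lv^j-\varepsilon_jGh\|_{Z+4}=o(\varepsilon_j).
\]
Applying $w$ and using Proposition~\ref{obstruct}(a), we obtain
\begin{equation}\label{tangent}
|w(Gh)|\le C_*\|h\|_{C^{m+2}},
\end{equation}
with $C_*$ independent of $h$.

\emph{Step 2: A plane of forbidden directions.} Put $\kappa'=\kappa e^{\pi/(2\operatorname{Im}z)}$. By Proposition~\ref{obstruct}(b), the complex numbers $w(Gh_\kappa)$ and $w(Gh_{\kappa'})$ are asymptotically orthogonal. Their moduli have order $\kappa^{\re z-1}\gg\kappa^{m+2}$. So for large $\kappa$, every nonzero $h$ in the real plane $E$ spanned by $h_\kappa$ and $h_{\kappa'}$ violates \eqref{tangent}. This is an open condition. We may therefore replace $E$ by a plane spanned by two zero-mean trigonometric polynomials with rational coefficients.

Fix a norm $|\cdot|$ on each of these countably many planes. By Step~1 and compactness of the unit circle of $E$, there is an integer $i$ such that, for $h\in E$ with $|h|\le1/i$,
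\begin{equation}\label{cone}
(D+h,\alpha')\in\B\quad\Longrightarrow\quad|h|\le i\,|\alpha'-\alpha| .
\end{equation}

\emph{Step 3: Category.} Let $\B_{E,i}$ be the set of points of $\B$ at which \eqref{cone} holds. These countably many sets cover $\B$. Each is Borel, since its complement in $\B$ is the projection of an $F_\sigma$ set along a $\sigma$-compact factor. Hence the projection $A$ of $\B_{E,i}$ to $\U$ is analytic, and so has the Baire property \cite[Thm.~21.6]{Kechris}.

Consider the intersection of $A$ with a translate of $E$. By \eqref{cone}, any part of it with diameter at most $1/i$ is a Lipschitz image of a bounded set of values of $\alpha$. Such a part is nowhere dense in the plane. The Kuratowski--Ulam theorem states that a set with the Baire property in a product of Polish spaces is meager if all its sections are meager \cite[Thm.~8.41]{Kechris}. Taking the product of $E$ with a closed complement, we conclude that $A$ is meager.

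\emph{Step 4: Conclusion.} If $R\in C^N$, then $\|u\|_N<\infty$. This is elliptic regularity for \eqref{e3} and for $\nabla\cdot(R\nabla\lambda)=-\partial_tR$. Discard the meager sets found above for all $N$ and $K$. Every remaining $D\in\U$ satisfies, for all $\alpha<\alpha_0$,
\[
\alpha\,s(D,\alpha)<\frac{1+2\eta}{\Lambda_*}\le\frac{(1+2\eta)(1+\eta)}{\Lambda(D)} .
\]
For each rational $\eta$, countably many neighborhoods $\U$ cover $\{\Lambda>0\}$. The union of all their exceptional sets is meager, and letting $\eta\to0$ proves the theorem.
\end{proof}

The proof perturbs the demand only by trigonometric polynomials. It therefore applies unchanged to any separable Banach space of real-analytic functions that contains them and embeds continuously in $C^\infty$. Also, extending a demand uniformly in additional coordinates changes neither $s$ nor $\Lambda$. So the constant in Theorem~\ref{lower} is optimal in every dimension $n\ge2$.

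\subsection{A Sinusoidal Demand that Stretches}

It remains to exhibit a demand with $\Lambda>0$. An arbitrarily weak modulation of the uniform density suffices.

\begin{prop}\label{example}
Let $D=(1+\varepsilon d)/(4\pi^2)$, where
\[
d=\cos x_1\,(\cos2\pi t+\cos x_2\,\sin2\pi t).
\]
Then $\Lambda(D)\ge\frac\pi5\varepsilon^2+O(\varepsilon^3)$ as $\varepsilon\to0$.
\end{prop}

\begin{proof}
The potential $\lambda^0$ is even in each coordinate. So the origin is fixed, $\nabla^2\lambda^0(0,t)$ is diagonal, and the Floquet exponents there are the time averages of its entries. Expand $\lambda^0=\varepsilon\lambda_1+\varepsilon^2\lambda_2+O(\varepsilon^3)$, so that $\Delta\lambda_1=-\partial_td$ and $\Delta\lambda_2=-\nabla\cdot(d\nabla\lambda_1)$. The time averages satisfy $\bar\lambda_1=0$ and $\Delta\bar\lambda_2=\frac\pi2\sin^2\!x_1\cos x_2$. Hence
\[
\bar\lambda_2=\tfrac\pi4\big(\tfrac15\cos2x_1-1\big)\cos x_2,
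\]
whose Hessian at the origin is $\operatorname{diag}(-\pi/5,\pi/5)$.
\end{proof}

\section{Conclusion}\label{concl}

For smooth, positive, slowly varying periodic demands on a torus, we have constructed the optimal steady state in every dimension and shown that it attracts optimal trajectories exponentially. The low-pass filter of the one-dimensional theory survives agent by agent, but smoothness does not. For generic two-dimensional demands, the number of derivatives is asymptotically the bandwidth $1/\alpha$ divided by the stretching rate. Several questions remain open.
1) The law suggests that classical solutions may cease to exist when $\alpha\Lambda$ is of order one. Our estimates do not reach that regime.
2) We have not shown that $\{\Lambda>0\}$ is dense, or that the particular demand of Proposition~\ref{example} belongs to the generic set of Theorem~\ref{main}.
3) In three dimensions, the generic upper bound would require treating invariant measures with a zero Lyapunov exponent.
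4) Domains with boundary would require boundary versions of Lemma~\ref{linear}.

\appendix

\subsection{Proof of Proposition~\ref{verify}}\label{appA}

We use the argument behind the variance inequality of \cite{CMRS}. On $\R^n$, the function $x\mapsto|x-y|^2-2\varphi_t(x)$ has Hessian between $I$ and $3I$, and its minimizer is $x_0=M_t^{-1}(y)$. Its excess over the minimum thus lies between $\frac12|x-x_0|^2$ and $\frac32|x-x_0|^2$. The same bounds hold on $\Omega$ with geodesic distances: use the lift of $x$ nearest to $y$ for the lower bound, and the lift nearest to $x_0$ for the upper bound.

For a trajectory $(R',V')$, put $d(t)=\W(R'_t,R_t)$ and
\[
B(t)=\W^2(R'_t,D_t)-\W^2(R_t,D_t)-2\int\varphi_t\,d(R'_t-R_t).
\]
Integrating the bounds over couplings of $R'_t$ and $D_t$ gives $\frac12d^2\le B\le\frac32d^2$. Testing both continuity equations with $\lambda$ and using \eqref{e2} gives, for $I=[t_0,t_1]$,
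\begin{gather*}
J_I(R',V')-J_I(R,V)=\mathcal E_I+2\alpha^2\Big[\int\!\lambda\,d(R'-R)\Big]_{t_0}^{t_1},\\
\mathcal E_I=\int_I\Big(B+\alpha^2\|V'-V\|^2_{L^2(R'_t)}\Big)dt .
\end{gather*}
The boundary term is bounded, and it vanishes for periodic trajectories over one period. This proves optimality, uniqueness, and the claim on long-run averages.

Now let $(R',V')$ be optimal on $[0,T]$. On each subinterval it minimizes $\mathcal E_I$ with fixed endpoints. Suppose $|I|\ge2\alpha$. Couple $R'_{t_0}$ and $R_{t_0}$ optimally, and let $X$ be the path of $V$ starting from the second member of a coupled pair $(x',x)$. The paths
\[
X(t)+\big(1-(t-t_0)/\alpha\big)(x'-x)
\]
join $R'$ to $R$ in time $\alpha$, with velocity error at most $2|x'-x|/\alpha$. They contribute at most $5\alpha\,d(t_0)^2$ to $\mathcal E_I$. Following $R$ and then leaving it in the same way shows that
\[
\mathcal E_I\le5\alpha\big(d(t_0)^2+d(t_1)^2\big).
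\]
Thus $\mathcal E(\tau)=\mathcal E_{[\tau,T-\tau]}$ satisfies $-\mathcal E'\ge\mathcal E/(10\alpha)$. Hence $\mathcal E(\tau)\le C\alpha e^{-\tau/(10\alpha)}$ for $0\le\tau\le T/2-\alpha$.

Over times at most $\alpha$, the flow of $V$ has Lipschitz constant less than $3$. Pushing $R'$ to time $t$ by this flow gives, for $t'\in[t-\alpha,t]$,
\[
d(t)\le3\,d(t')+3\int_{t'}^t\|V'-V\|_{L^2(R'_\tau)}\,d\tau .
\]
Squaring and averaging over $t'$ yields $d(t)^2\le C\mathcal E_{[t-\alpha,t]}/\alpha$. This proves the estimate when $\min(t,T-t)\ge\alpha$. Otherwise it follows from the boundedness of $\Omega$. \hfill$\square$

\subsection{Proofs of Lemmas~\ref{metric} and~\ref{linear}}\label{appB}

Choose $\Lambda(D_*)<\Lambda''<\Lambda'$. Let $(x(\cdot),k(\cdot))$ be the solution for $V^0(D_*)$ through $(x,k)$ at time $t$, and define
\[
|k|_g^2=\int_{-H}^He^{-2\Lambda''|\tau|}\,|k(t+\tau)|^2\,d\tau .
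\]
The derivative of this quantity along a solution is bounded in modulus by $2\Lambda''|k|_g^2$ plus two boundary terms. By the definition of $\Lambda$, these terms are $o(1)|k|^2$ uniformly as $H\to\infty$. Also $|k|_g^2\ge c|k|^2$ for all $H\ge1$. For large $H$ we thus obtain the inequality of Lemma~\ref{metric} strictly, and it persists for $V$ that is $C^1$-close.

For \eqref{tr}, consider $f=f_+$; the other sign follows by reversing time. Apply $\nabla^m$ to $f+\alpha\T f=F$. Of the commutator with $\T$, keep the part in which $\nabla V$ acts on one of the $m$ indices of $\nabla^mf$. The rest consists of products $\nabla^jV\,\nabla^{m+1-j}f$ with $2\le j\le m$. Its $L^2$ norm is at most $C_m\|V\|_m\|f\|_{H^{m-1}}$, because $m-2>n/2$.

In a $g$-orthonormal frame along a path, the generator acting on one index has symmetric part between $-\Lambda'$ and $\Lambda'$. On $m$ indices it lies between $-m\Lambda'$ and $m\Lambda'$. So $Q(t)=(\int|\nabla^mf|_g^2)^{1/2}$ satisfies
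\begin{multline*}
\alpha\dot Q\le-\big(1-\alpha(m\Lambda'+C_0)\big)Q\\
+[F]_m+\alpha C_m\|V\|_m\|f\|_{H^{m-1}}.
\end{multline*}
The undifferentiated equation gives the $L^2$ bound in the same way.

Apply these inequalities first to solutions with zero data at time $-H$. They lie in $H^m$ by the standard theory of linear transport. Interpolating the last term between $Q$ and the $L^2$ norm bounds them in $H^m$ uniformly in $H$. They converge uniformly to \eqref{fpm}, so $\|f\|_m<\infty$. Applying the inequality to $f$ itself gives \eqref{tr}.

For \eqref{el}, let $v=\Delta_D^{-1}h$ and $U=(g^{1/2})^{\otimes m}\nabla^mv$. On the torus $\|\nabla^2U\|_{L^2}=\|\Delta U\|_{L^2}$. The terms in which a derivative falls on $g$, and those coming from $\Delta_D-\Delta$, are bounded by $C_m\|v\|_{m+1}\le C_m\|h\|_{m-1}$. \hfill$\square$

\subsection{A Scalar Equation on the Circle of Directions}\label{appC}

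Let $S(t)=\nabla^2\lambda(p(t),t)$. Wave vectors along the orbit evolve by $\dot k=-Sk$, and we write $\X=\partial_t-Sk\cdot\nabla_k$ for the derivative along this motion. Let $e_\pm(t)$ be the Floquet lines with exponents $\pm\Lambda_p$.

We consider functions of the direction $e=k/|k|$ and of $t$ that are $q$-periodic in $t$. Such a function is called $C^l$ if its angular derivatives up to order $l$ are jointly continuous. If $c$ is even in $e$, let $\langle c\rangle_\pm$ be its time average along $e_\pm$.

\begin{lem}\label{circle}
Let $l\ge1$, and let $c$ be even and $C^l$ with $\re\langle c\rangle_->2l\Lambda_p$.
\begin{enumerate}
\item[(a)] If $\re\langle c\rangle_+>0$, then $\X W=cW+h$ has a $C^l$ solution for every $C^l$ function $h$.
\item[(b)] If $q\langle c\rangle_+\in2\pi\mathrm i\mathbb Z$, then $\X W=cW$ has a $C^l$ solution that never vanishes on $e_+$.
\end{enumerate}
The same holds with $e_+$ and $e_-$ exchanged and the signs of the averages reversed.
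\end{lem}

\begin{proof}
Let $A_\tau$ be the transition matrix from $t$ to $t+\tau$, and let $\Theta_\tau$ be the induced flow on $(e,t)$. Suppose $e$ makes an angle $\vartheta$ with $e_-(t)$. Put
\[
\tau_*=\frac{\log_+(1/\vartheta)}{2\Lambda_p},\quad\tau_-=\min(\tau,\tau_*),\quad\tau_+=\tau-\tau_- .
\]
By Floquet's theorem, $\det A_\tau\asymp1$, $\|A_\tau\|\asymp\exp(\Lambda_p\tau)$, and $|A_\tau e|\asymp\exp(\Lambda_p(\tau_+-\tau_-))$. The direction lies within $C\exp(-2\Lambda_p|\tau-\tau_*|)$ of $e_-$ before $\tau_*$, and within the same distance of $e_+$ afterward. Since $c$ is Lipschitz in $e$,
\[
\int_0^\tau c\circ\Theta_{\tau'}\,d\tau'=\langle c\rangle_-\tau_-+\langle c\rangle_+\tau_++O(1).
\]
The angular derivative of $\Theta_\tau$ is $\det A_\tau/|A_\tau e|^2$, and each further derivative costs a factor $C\|A_\tau\|/|A_\tau e|$. Hence
\begin{equation}\label{ang}
|\partial^j\Theta_\tau|\le C_j\exp\big(2\Lambda_p(j\tau_--\tau_+)\big),\qquad j\ge1 .
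\end{equation}

For (a), take
\[
W=-\int_0^\infty\exp\Big(-\!\int_0^\tau c\circ\Theta_{\tau'}\,d\tau'\Big)\,h\circ\Theta_\tau\,d\tau .
\]
The derivatives of the integrand up to order $l$ are bounded by
\[
C(1+\tau)^l\exp\big(-(\re\langle c\rangle_--2l\Lambda_p)\tau_--\re\langle c\rangle_+\tau_+\big).
\]
This decays exponentially in $\tau$, uniformly in $(e,t)$.

For (b), let $c_+(t)=c(e_+(t),t)$ and $W_0(t)=\exp\int_0^tc_+$, which is $q$-periodic. Use the same integral with $h=(c-c_+)W_0$. Since $h$ vanishes on $e_+$, the distance bound and \eqref{ang} supply an extra factor $\exp(-2\Lambda_p\tau_+)$. So the integral again converges in $C^l$, and it vanishes on $e_+$. Adding $W_0$ gives the required solution.

The last statement follows by reversing time.
\end{proof}

\subsection{Proof of Proposition~\ref{obstruct}}\label{appD}

We construct $w$ as a finite series of terms that are homogeneous in frequency and solve the transposed equation near $p$.

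\emph{Step 1: The frozen operator.} Use the coordinate $y=x-p(t)$. Put $P_0(t)=P(p(t),t)$ and $\T_0=\partial_t+Sy\cdot\nabla$. The leading part of $L$ at $y=0$ is
\[
L_0v=\big(\T_0v_1+\Delta v_2,\ \T_0v_2-\alpha^{-2}v_3,\ v_1+P_0^{-1}\!:\!\nabla^2v_3\big).
\]
Let $\sigma=e^TSe=O(1)$ and $\rho=e^TP_0^{-1}e=1+O(\alpha^2)$. Then $\X|k|=-\sigma|k|$ and $\langle\sigma\rangle_\pm=\mp\Lambda_p$. After Fourier transformation in $y$, the transpose of $L_0$ acts by
\[
L_0^T\hat w=\begin{pmatrix}\hat w_3-\X\hat w_1\\ -|k|^2\hat w_1-\X\hat w_2\\ -\alpha^{-2}\hat w_2-\rho|k|^2\hat w_3\end{pmatrix}.
\]
Say that $\hat w$ has \emph{degree} $\zeta$ if
\[
\hat w=|k|^\zeta\big(\alpha W_1,\ -\alpha^2|k|^2W_2,\ W_3\big)
\]
for functions $W_i(e,t)$. Then $L_0^T\hat w$ is homogeneous of degrees $(\zeta,\zeta+2,\zeta+2)$. The equation $L_0^T\hat w=0$ becomes $W_3=W_2/\rho$ together with
\begin{equation}\label{two}
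\begin{aligned}
\X W_1&=\zeta\sigma W_1+W_2/(\alpha\rho),\\
\X W_2&=(\zeta+2)\sigma W_2+W_1/\alpha .
\end{aligned}
\end{equation}
A right-hand side with these homogeneities adds sources of the same angular smoothness.

\emph{Step 2: Diagonalization and choice of $z$.} The slope $\xi=W_2/W_1$ obeys the Riccati equation
\[
\X\xi=(1-\xi^2/\rho)/\alpha+2\sigma\xi,
\]
which does not involve $\zeta$. For a suitable constant $C$, the interval $|\xi-1|\le C\alpha$ is forward invariant and contracts at rate $2/\alpha+O(1)$. The same holds backward for $|\xi+1|\le C\alpha$.

We apply the $C^l$ section theorem \cite[Sec.~3]{HPS}. It concerns a $C^l$ bundle map that covers a diffeomorphism $\Theta$ of a compact base and contracts fibers by a factor $\varkappa<1$. If $\varkappa\operatorname{Lip}(\Theta^{-1})^l<1$, its unique invariant section is $C^l$. We use the flow over a large multiple of $q$, and note that $\operatorname{Lip}(\Theta_{\pm\tau})\le C\exp(2\Lambda_p\tau)$. This gives even solutions $\xi^\pm=\pm1+O(\alpha)$ that are $C^l$ for
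\[
l=\lfloor0.4/(\alpha\Lambda_p)\rfloor .
\]

In the basis $(1,\xi^\pm)$, the system \eqref{two} splits into the scalar equations $\X W=c^\pm W$, where
\[
c^\pm=(\zeta+1)\sigma+\mu^\pm,\quad\mu^\pm=\frac{\xi^\pm}{\alpha\rho}-\sigma=\pm\frac1\alpha+O(1).
\]
Since $\X\log(\xi^+-\xi^-)=-(\mu^++\mu^-)$, the averages of $\mu^+$ and $\mu^-$ are opposite. Writing $\nu_\pm=\langle\mu^+\rangle_\pm=1/\alpha+O(1)$, we find
\begin{align*}
\langle c^+\rangle_\pm&=\nu_\pm\mp(\zeta+1)\Lambda_p,\\
\langle c^-\rangle_\pm&=-\nu_\pm\mp(\zeta+1)\Lambda_p .
\end{align*}
Define $z$ by
\[
(z+1)\Lambda_p=\min(\nu_+,\nu_-)+2\pi\mathrm i/q .
\]
This has the asserted real part. Also $\nu_\pm>2l\Lambda_p$ for small $\alpha$.

At $\zeta=z$, Lemma~\ref{circle}(b) applies to $c^+$ if $\nu_+\le\nu_-$, and its reversed form applies to $c^-$ otherwise. We obtain a $C^l$ solution $\hat w^0$ of $L_0^T\hat w^0=0$ of degree $z$, whose third component at $t=0$ is not identically zero. At $\zeta=z-i$, for integers $1\le i\le Z$, Lemma~\ref{circle}(a) applies to $c^+$ and its reversed form applies to $c^-$. So at these degrees the inhomogeneous equation can be solved in each class $C^{l'}$, $1\le l'\le l$.

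\emph{Step 3: The series.} Put $J=Z+7-m$. Then $J=0.1/(\alpha\Lambda_p)+O(1)$, so $3J\le l$ for small $\alpha$. Since $\|u\|_{Z+10}<\infty$, the coefficients of $L$ are continuous in $t$ with values in $C^{Z+4}$. Expand them at $y=0$ to get
\[
L=L_0+L_1+\dots+L_{J-1}+L' .
\]
For $j\ge1$, the operator $L_j$ collects the Taylor terms of degree $j+1$ in $V$, degree $j$ in $P^{-1}$, and degree $j-1$ in $\nabla r$ and $\nabla\ell\circ M$. On the Fourier side, $L_j^T$ involves at most $j+1$ derivatives in $k$. Its output has homogeneity lower by $j$ than that of $L_0^T$. By Step~2 we can solve successively
\[
L_0^T\hat w^i=-\sum_{j=1}^iL_j^T\hat w^{i-j},\qquad1\le i<J,
\]
with $\hat w^i$ of degree $z-i$ and class $C^{3J-2i}$.

Multiply $\sum_{i<J}\hat w^i$ by a smooth cutoff that vanishes near $k=0$ and equals $1$ for $|k|\ge1$. Let $\tilde w_t$ be the inverse Fourier transform. Since the transform is $O(|k|^{Z+2})$, $\tilde w_t$ is bounded in $H^{-Z-4}(\R^2)$. Let $\beta(y)$ be a smooth cutoff equal to $1$ near $0$. Take its support so small that its translates to $p(0),\dots,p(q-1)$ are disjoint. Define
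\[
w(f)=\int_0^q\big\langle\tilde w_t,\ \beta\,f_t(p(t)+\cdot)\big\rangle\,dt .
\]

\emph{Step 4: Proof of (a).} Write
\[
\beta Lv=\sum_{j<J}L_j(\beta v)+\big(L'(\beta v)-[L,\beta]v\big).
\]
In the sum, move the operators onto $\tilde w$. There are no boundary terms, by periodicity. For $|k|\ge1$ only the terms $L_j^T\hat w^i$ with $i+j\ge J$ survive. They are $O(|k|^{Z+2-J})=O(|k|^{m-5})$, so this part is at most $C\|v\|_m$.

The remaining operator has no time derivative and has spatial order at most two. Its coefficients are compactly supported, are $C^{Z+4}$, and vanish to order $J-1$ at $y=0$. By Taylor's formula, each is a sum of terms $y^Ic_I(y,t)$ with $|I|=J-1$ and with $c_I$ bounded in $C^{Z+5-J}=C^{m-2}$. The transform of $y^I\tilde w_t$ is $O(|k|^{Z+3-J})=O(|k|^{m-4})$. So $y^I\tilde w_t$ is bounded in $H^{-(m-2)}$, and this part is also at most $C\|v\|_m$. Moving $y^I$ onto $\tilde w_t$ is justified by approximating the coefficients in $C^{Z+4}$ by smooth ones with the same vanishing order.

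\emph{Step 5: Proof of (b).} The inverse transform of $\hat w_3^0(\cdot,0)$ is not a constant function. It therefore has a nonzero pairing $\gamma_0$ with some real $\psi\in C_c^\infty(\R^2)$ of zero integral. Choose a real $\psi_0\in C_c^\infty(\R)$ of integral one. Let $Y(t)=M_t(p(t))$, which is $C^1$ by the proof of Theorem~\ref{lower}. For large $\kappa$, let $h_\kappa$ be the periodic extension of
\[
\psi_0(\kappa t)\,\psi\Big(\kappa P_0(0)^{-1}\big(x-Y(0)-t\dot Y(0)\big)\Big).
\]
It is smooth, has zero spatial mean, and has $C^{m+2}$ norm $O(\kappa^{m+2})$.

Only times near $0$ modulo $q$ contribute to $w(Gh_\kappa)$, by the choice of $\beta$. Substitute $t=\tau/\kappa$ and $x=p(t)+y'/\kappa$. Then $(h_\kappa/D)\circ M$ converges to
\[
\psi_0(\tau)\psi(y')/D(Y(0),0)
\]
in $C^{Z+4}$ with respect to $y'$, uniformly in $\tau$ and with common compact support. Under this scaling $\hat w_3^i$ contributes a factor $\kappa^{z-i}$, and the time integral contributes $\kappa^{-1}$. Dominated convergence in $k$ gives
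\[
\kappa^{1-z}\,w(Gh_\kappa)\longrightarrow\gamma_0/D(Y(0),0)\ne0 .
\]
This proves (b). \hfill$\square$

\end{document}
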